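# Fewer dimensions for convex realizations of large RCC8 networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schockaert and Li stated that every consistent RCC8 network with $2n+1$ variables has a solution by convex regions in $\mathbb R^n$, for $n\ge2$. For $n\ge4$ they gave consistent networks with $3n$ variables and no such solution, and asked whether smaller ones exist. We improve both bounds. For all sufficiently large $n$, every consistent RCC8 network with at most $2.1n$ variables can be realized by convex polytopes in $\mathbb R^n$. Again for large $n$, the bound rises to $2.42n$ for atomic networks without non-tangential parthood, and to $3.85n$ for RCC5 networks. Conversely, for every $n\ge3$ some consistent network with $3n+1-\lfloor\log_2(n+1)\rfloor$ variables has no convex solution in $\mathbb R^n$. We also give a counterexample to an extension property used in the earlier proof. Our arguments do not depend on that property.

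## 1. Introduction

The calculus RCC8 [9] describes how two regions are related. They may be disconnected (DC), externally connected (EC), partially overlapping (PO) or equal (EQ), or one may be a tangential (TPP) or non-tangential (NTPP) proper part of the other. When regions represent concepts, they are usually required to be convex [6]. Deciding convex realizability is hard already in the plane [4]. It is therefore useful to know how many dimensions guarantee that convexity places no extra restriction on a consistent network.

The closest earlier work is by Schockaert and Li [10, 11]. Their main bound [11, Proposition 21] states that $n\ge2$ dimensions suffice for $2n+1$ variables. Their counterexamples in $\mathbb R^n$ have $2n+2$ variables for $n=2,3$ and $3n$ variables for $n\ge4$. We know of no later improvement of either bound. A related result of Jeffs et al. [8] realizes codes on $m$ sets, defined by pairwise containment and disjointness, by boxes in dimension $\max\{1,m-1\}$. It does not prescribe boundary contacts, which can force a high dimension.

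**Example 1.** Let $a_i\ \mathrm{EC}\ b_i$ for $i=1,\dots,t$, and let $q$ be part of every $b_i$. Suppose that $p_i\ \mathrm{EC}\ q$, that $p_i\ \mathrm{NTPP}\ b_i$, and that $p_i$ is part of $a_j$ for all $j\ne i$. In a convex solution, let $\ell_j$ be an affine function separating $a_j$ from $b_j$. At a point of $p_i\cap q$, only $\ell_i$ is nonzero. Hence the functions $\ell_j$ are linearly independent.

Our contributions are as follows.

1. Every consistent network with $m$ variables has a convex solution in dimension $(617/1297+o(1))m$, where $617/1297<0.4758$. Thus the factor $1/2$ of [11] is not asymptotically optimal. We obtain smaller factors for several fragments.
2. For every $n\ge4$ we give a counterexample with fewer than $3n$ variables. This answers the question in [11, Section 5.2]. The saving tends to infinity with $n$.

The proof of the bound $2n+1$ uses an extension property [11, Proposition 20] that does not hold in general (see the appendix). For every $m$ we prove that $\lfloor m/2\rfloor+3$ dimensions suffice. We neither confirm nor refute the exact bound $2n+1$ for small $n$.

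Section 2 collects the tools, and Section 3 summarizes the results. Section 4 reduces the problem to linear algebra. Section 5 treats restricted sets of base relations, and Section 6 treats general networks.

## 2. Preliminaries

### 2.1. The region connection calculus

Regions are nonempty regular closed subsets of a Euclidean space. A network is *consistent* if it has a solution by regions, and *atomic* if it prescribes one base relation for each pair of variables. A consistent network can be refined to a consistent atomic one, and equal variables can be merged. For the upper bounds we therefore fix a consistent atomic network $\Theta$ without EQ, on a set $V$ of $m$ variables.

We write $a\le b$ if $a$ is part of $b$, and $a\ll b$ if $a\ \mathrm{NTPP}\ b$. The relation DR means DC or EC. Its negation is O (overlap), and the negation of DC is C (connection). Both O and C are reflexive. The upper bounds use consistency only through three rules.

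- **(C1)** The relation $\le$ is a partial order, and $a\le b\ll c\le d$ implies $a\ll d$.
- **(C2)** If $p\le a$ and $q\le b$, then $p\ \mathrm C\ q$ implies $a\ \mathrm C\ b$, and $p\ \mathrm O\ q$ implies $a\ \mathrm O\ b$.
- **(C3)** If $p\ll a$ and $p\ \mathrm C\ q$, then $a\ \mathrm O\ q$.

An *up-set* is a subset of $V$ closed upwards under $\le$. A *tower* is a nonempty chain for $\ll$, and its *top* is its largest member. All $o(m)$ terms are uniform in $\Theta$. The bracket $[E]$ is $1$ if $E$ holds and $0$ otherwise.

### 2.2. Random subspaces

The *cost* of a nonempty convex cone $K$, not necessarily closed, is $\mathbb E\operatorname{dist}(\mathbf g,K)^2$, where $\mathbf g$ is a standard Gaussian vector.

We use Gordon's theorem [7] in the following form [5, Theorem 9.21]. Let $A$ be a standard Gaussian matrix with $j$ rows, let $S$ be a nonempty set of unit vectors, and put $w(S)=\mathbb E\sup_{\mathbf u\in S}\mathbf g\cdot\mathbf u$. For $s>0$,
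$$\Pr\Big(\inf_{\mathbf u\in S}\|A\mathbf u\|\le\sqrt{j-1}-w(S)-s\Big)\le e^{-s^2/2}.$$

**Lemma 1.** *Consider at most $m^2$ convex cones of cost at most $\delta$ in a space of dimension at most $m$. Some linear subspace of dimension at most $\delta+o(m)$ meets every translate of each of them.*

*Proof.* We may assume $\delta\le m$. A unit vector $\mathbf u$ in the polar cone $K^*$ satisfies $\mathbf g\cdot\mathbf u\le\operatorname{dist}(\mathbf g,K)$. So the set of these vectors has $w\le\sqrt\delta$.

Take the least $j$ with $\sqrt{j-1}>\sqrt\delta+\sqrt{2\ln(2m^2)}$. By a union bound, some $A$ satisfies $\ker A\cap K^*=\{0\}$ for all our cones $K$. Let $L$ be its row space. The convex cone $L+K$ has trivial polar. It is therefore dense and, being convex, is the whole space. ∎

### 2.3. Stable partitions and regular partitions

The next lemma is a form of Tan's theorem on stable partitions [12]; see also [1]. We include a proof because we need parallel edges.

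**Lemma 2.** *Suppose each node of a finite loopless multigraph linearly orders its incident edges. There is an edge set $F$, whose components are single edges and cycles (possibly of length two), with the following property. Every edge $e$ of the multigraph has an endpoint that is incident with $F$ and ranks none of its $F$-edges below $e$.*

*Proof.* For edge weights $y_e\in[0,1]$, let $\beta_v(e)$ be the total weight of the edges that $v$ ranks above $e$. Brouwer's theorem gives weights with
$$y_e=\max\{0,\,1-\max_{v\in e}\beta_v(e)\}\quad\text{for all }e.$$
Let $F$ be their support. Considering the worst $F$-edge at a node shows that the total weight at that node is at most $1$. Call the node *saturated* if it equals $1$. Every edge $e$ has an endpoint with $y_e+\beta_v(e)\ge1$. That endpoint is saturated and has no $F$-edge below $e$.

On $F$, this assignment of endpoints is injective. So a component of $F$ has at most as many edges as saturated nodes. A component with a saturated leaf is a single edge of weight $1$. A tree component has at most one unsaturated node, so it has a saturated leaf. Any other component has as many edges as nodes, all saturated. It therefore has no leaf and is a cycle. ∎

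We also use Dilworth's theorem, Hoeffding's inequality, and the regularity lemma for digraphs [3]. The latter states that for each $\varepsilon>0$ there is a number $B(\varepsilon)$ with the following property. Every digraph with $k\ge B(\varepsilon)$ nodes can be partitioned into an exceptional class of size at most $\varepsilon k$ and $j$ classes of equal size, where $1/\varepsilon\le j\le B(\varepsilon)$, so that all but $\varepsilon j^2$ ordered pairs of distinct non-exceptional classes are regular. Here $(P,Q)$ is *regular* if the density of arcs from $P'$ to $Q'$ is within $\varepsilon$ of that from $P$ to $Q$, whenever $P'\subseteq P$, $Q'\subseteq Q$, $|P'|\ge\varepsilon|P|$ and $|Q'|\ge\varepsilon|Q|$.

## 3. Overview of the results

The table lists the upper bounds. Its last column holds for sufficiently large $n$.

| Consistent networks | Dimensions sufficient for $m$ variables | Variables realizable in $\mathbb R^n$ |
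|---|---|---|
| All RCC8 networks | $(617/1297+o(1))m$ | $2.1n$ |
| Atomic, without NTPP | $(7/17+o(1))m$ | $2.42n$ |
| Atomic, without NTPP and without one of EC, DC | $(7/27+o(1))m$ | $3.85n$ |
| All RCC5 networks | $(7/27+o(1))m$ | $3.85n$ |

We define a rank $r(\Theta)$ such that $r(\Theta)+1$ dimensions suffice. Let $k$ be the least number of towers that partition $V$. For a second parameter $k_1$, defined in Section 6, we prove
$$r(\Theta)\le m-\tfrac{10}{17}k+o(m),\tag{1}$$
$$r(\Theta)\le\tfrac19m+\tfrac7{18}k+\tfrac19k_1+o(m),\tag{2}$$
$$r(\Theta)\le\tfrac12m-\tfrac3{20}k_1+o(m).\tag{3}$$
A weighted average eliminates $k$ and $k_1$.

Several ingredients have earlier sources. Three ideas come from [11]: handling two disconnected towers with one coordinate, realizing containment in the plane, and collecting boundary contacts at a common point. Saving dimensions for sign constraints by a random choice goes back to Alon, Frankl and Rödl [2]. The proof of (1) balances an antichain against its complement, as in the dimension theory of posets [13].

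## 4. From separating functions to convex regions

A *witness* is a set $x=\{p,q\}\subseteq V$ with $p\ \mathrm C\ q$, where $p=q$ is allowed. It is an *overlap witness* if $p\ \mathrm O\ q$, and a *contact witness* otherwise. Let $\Omega$ be the set of witnesses, so $|\Omega|\le m^2$. Define
$$\begin{aligned}
\bar v&=\{x\in\Omega: p\le v\text{ for some }p\in x\},\\
v^\circ&=\{x\in\bar v: x\text{ is an overlap witness, or }p\ll v\text{ for some }p\in x\}.
\end{aligned}$$
Let $I_x$ be the up-set $\{v:x\in\bar v\}$.

**Lemma 3.**

1. *If $a\le b$, then $\bar a\subseteq\bar b$ and $a^\circ\subseteq b^\circ$. If $a\ll b$, then $\bar a\subseteq b^\circ$.*
2. *If $a\ \mathrm{DR}\ b$, then $a^\circ\cap\bar b=\emptyset$. If $a\ \mathrm{DC}\ b$, then $\bar a\cap\bar b=\emptyset$.*
3. *No set $I_x$ contains an odd cycle of DR pairs.*

*Proof.* Part 1 follows from (C1). By (C2), a witness in $\bar a\cap\bar b$ gives $a\ \mathrm C\ b$. If it lies in $a^\circ$, then (C2) and (C3) give $a\ \mathrm O\ b$. This proves part 2. Finally, $I_{\{p,q\}}$ is the union of $\{v:v\ge p\}$ and $\{v:v\ge q\}$, and neither set contains a DR pair. ∎

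A *separator* for a pair $a\ \mathrm{DR}\ b$ is a function $f:\Omega\to\mathbb R$ that is nonnegative on $\bar a$, nonpositive on $\bar b$, and nonzero on $a^\circ\cup b^\circ$. If $a\ \mathrm{DC}\ b$, it must be nonzero on all of $\bar a\cup\bar b$. The *rank* $r(\Theta)$ is the least dimension of a linear space of functions that contains the constants and a separator for every DR pair.

**Proposition 1.** *For every $n\ge r(\Theta)+1$, the network $\Theta$ has a solution by convex polytopes in $\mathbb R^n$.*

*Proof.* Take a basis of the space that includes the constant $1$. The other basis functions, padded with zeros, define a map $\pi:\Omega\to\mathbb R^{n-2}$. Each DR pair has a separator $\ell_{ab}\circ\pi$ with $\ell_{ab}$ affine, and we choose $\ell_{ba}=-\ell_{ab}$. The function $\ell_{ab}$ is nonconstant, since the separator is positive at $\{a\}$ and negative at $\{b\}$.

Choose distinct unit vectors $\mathbf n_a\in\mathbb R^2$ for $a\in V$. For $v\le a$, let $\kappa(v,a)$ be the largest number of steps in a chain $v\ll\dots\ll a$, or $0$ if there is none. Fix a small $\eta>0$ and a large $\rho$. Let $\mathcal S(v)$ consist of the points $(\mathbf z,\mathbf y)\in\mathbb R^{n-2}\times\mathbb R^2$ with
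$$\begin{aligned}
\ell_{ab}(\mathbf z)&\ge\eta\big(\kappa(v,a)+[a\ \mathrm{DC}\ b]\big)&&(a\ge v,\ b\ \mathrm{DR}\ a),\\
\mathbf n_a\cdot\mathbf y&\le1-\eta\,\kappa(v,a)&&(a\ge v),\\
\|(\mathbf z,\mathbf y)\|_\infty&\le\rho+|\{p:p\ll v\}|.
\end{aligned}$$

Whenever the first right-hand side is positive, $\ell_{ab}\circ\pi$ is positive on $\bar v$, by Lemma 3(1). So $(\pi(x),0)$ lies in $\mathcal S(v)$ for $x\in\bar v$, and in its interior for $x\in v^\circ$. The polytopes are thus full-dimensional, and all relations C and O hold. The first family of inequalities gives all relations DR and DC.

If $u\le v$, then by (C1) each inequality for $v$ has a counterpart for $u$ that is at least as tight. It is strictly tighter if $u\ll v$. This gives the required containments and interior containments.

Conversely, if $u\not\le v$, then $(\pi(\{u\}),(1+\eta)\mathbf n_v)$ lies in $\mathcal S(u)\setminus\mathcal S(v)$. If $u\le v$ but $u\not\ll v$, then $(\pi(\{u\}),\mathbf n_v)$ lies in $\mathcal S(u)$ and on the boundary of $\mathcal S(v)$. Hence every base relation is realized. ∎

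We build separators from four kinds of function associated with a variable $v$.

- An *exact function* is positive on $v^\circ$, zero on $\bar v\setminus v^\circ$, and negative elsewhere.
- A *semi-exact function* is positive on $v^\circ$, zero on $\bar v\setminus v^\circ$, and nonpositive elsewhere.
- An *overlap function* is positive on the overlap witnesses in $\bar v$ and negative on the other overlap witnesses. On contact witnesses it is nonnegative and vanishes outside $v^\circ$.
- A *contact function* is positive on the contact witnesses in $v^\circ$ and zero on the other contact witnesses.

**Lemma 4.** *Let $a\ \mathrm{DR}\ b$. A space containing the constants contains a separator for this pair in each of the following cases.*

1. *It contains an exact function for $a$.*
2. *The pair is EC, and it contains semi-exact functions for $a$ and $b$.*
3. *The pair is EC, and it contains an overlap function for $a$ and contact functions for $a$ and $b$.*

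*Proof.* All signs follow from Lemma 3(2). In case 1, take the exact function, adding a small positive constant if $a\ \mathrm{DC}\ b$. In case 2, take the difference of the two functions. In case 3, take $f+\eta(\zeta_a-\zeta_b)$, where $f$ is the overlap function and $\zeta_a,\zeta_b$ are the contact functions. Here $\eta>0$ is small enough to preserve the signs of $f$ on overlap witnesses. ∎

A function $f$ *serves* $v$ if some function $\pm f+c$, with $c$ constant, is exact for $v$. It *half-serves* $v$ if some such function is semi-exact. Serving implies half-serving.

For a tower $t=(v_1\ll\dots\ll v_i)$, let $h_t(x)$ count the sets in the chain
$$v_1^\circ\subseteq\bar v_1\subseteq\dots\subseteq v_i^\circ\subseteq\bar v_i$$
that contain $x$. We write $h_v$ if $t$ consists of $v$ alone.

**Lemma 5.**

1. *The function $h_t$ serves all members of $t$. It still does so if its values outside $\bar v_i$ are decreased.*
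2. *If two towers have DC tops, one function serves all their members.*
3. *If two towers have EC tops, one function half-serves both tops and serves all other members.*

*Proof.* The function $h_t-2(i-j)-1$ is exact for $v_j$, also after such a decrease. For part 2, use $h_t-h_{t'}$. For part 3, use the same difference, but omit the largest set from each count. If the tops are $a$ and $b$, the two counts then have supports $a^\circ$ and $b^\circ$. These miss $\bar b$ and $\bar a$ respectively, which gives the claim. ∎

## 5. Restricting the set of base relations

In this section we prove (1) and deduce the bounds for fragments. Let $m$ be large. Let $\varepsilon=\varepsilon(m)$ tend to zero so slowly that $1/\varepsilon\le B(\varepsilon)\le m^{1/3}$.

### 5.1. Decomposing the parthood order

Relative to an up-set $I$, call a set $P$ *thin* if $|P\cap I|<\varepsilon|P|$, *full* if $|P\setminus I|<\varepsilon|P|$, and *mixed* otherwise.

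**Lemma 6.** *Every $N\subseteq V$ has a subset $W$, a partition into $O(m^{1/3})$ classes, and a partition into at most $|W|+2\varepsilon m$ chains for $\le$, called tracks, with the following properties.*

1. *There are at most $3\varepsilon m^2$ pairs $u<v$ in $W$.*
2. *If $u<v$ lie on one track, then relative to any up-set, the class of $u$ is thin or the class of $v$ is full.*

*Proof.* If $|N|\le\varepsilon m$, take $W=\emptyset$, one class, and singleton tracks. Otherwise apply the regularity lemma to the digraph $<$ on $N$. The non-exceptional classes have at least two elements.

For non-exceptional classes, write $P\prec Q$ if, relative to every up-set, $P$ is thin or $Q$ is full. This relation is transitive, because a full class is not thin. It is irreflexive, because some final segment of a linear extension contains exactly $\lfloor|P|/2\rfloor$ elements of $P$. No arc leaves an up-set, so every regular pair $(P,Q)$ of density greater than $\varepsilon$ satisfies $P\prec Q$.

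Let $W$ be the union of a largest $\prec$-antichain. Each arc within $W$ lies inside a class, in an irregular pair, or in a pair of density at most $\varepsilon$. Each kind contributes at most $\varepsilon m^2$ arcs. This proves property 1.

By Dilworth's theorem, partition the non-exceptional classes into as many $\prec$-chains as $W$ has classes. For consecutive classes $P\prec Q$ in a chain, choose a maximal matching of pairs $p<q$ in $P\times Q$. The up-set generated by the unmatched part of $P$ misses the equally large unmatched part of $Q$. So both parts have size less than $\varepsilon|P|$.

Concatenate these matchings into tracks, and make each remaining variable a singleton track. At most $|W|+2\varepsilon m$ variables are not matched upwards, which bounds the number of tracks. Property 2 follows from the transitivity of $\prec$. ∎

### 5.2. Upper bounds

The first estimate is useful when $W$ is large.

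**Lemma 7.** *For $W$ as in Lemma 6, we have $r(\Theta)\le m-|W|+o(m)$.*

*Proof.* Let $T$ be the set of variables with more than $\sqrt\varepsilon\,m$ proper parts in $W$. It is an up-set, and $|T\cap W|\le3\sqrt\varepsilon\,m$. The constants and the functions $h_v$, $v\in T$, provide separators for all DR pairs that meet $T$.

For a DR pair $a,b\notin T$, consider the convex cone of vectors $\mathbf z\in\mathbb R^W$ for which there is a $\tau>0$ with
$$z_p=\tau\ \ (p\le a),\qquad z_p=-\tau\ \ (p\le b),\qquad |z_p|<\tau\ \ \text{otherwise}.\tag{4}$$
A standard Gaussian $g$ satisfies $\mathbb E(|g|-\tau)_+^2\le\mathbb Eg^4/\tau^2$. Taking $\tau=\varepsilon^{-1/8}$ therefore bounds the cost by
$$(2\sqrt\varepsilon\,m+2)(1+\tau^2)+3m/\tau^2=o(m).$$
By Lemma 1, one subspace of dimension $o(m)$ contains such a vector for every pair.

Extend each vector to $V$ according to (4), using $0$ in the third case. The extensions vanish on $T\setminus W$. They thus span a space of dimension at most $|V\setminus(W\cup T)|+o(m)$.

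The function $\{p,q\}\mapsto z_p+z_q$ depends linearly on $\mathbf z$. It is positive on $\bar a\setminus\bar b$, negative on $\bar b\setminus\bar a$, and zero on $\bar a\cap\bar b$. By Lemma 3(2) it is a separator. The total dimension is at most $m-|W|+|T\cap W|+o(m)$. ∎

The second estimate is useful when $W$ is small. It exploits the fact that a track has at most one variable in a mixed class.

**Lemma 8.** *Let $N$ and $W$ be as in Lemma 6, and let $G$ be a graph on $N$ whose edges are DR pairs. Let $\Omega'\subseteq\Omega$ be disjoint from $\bar a\cap\bar b$ for every edge $ab$. There is a space of functions on $\Omega'$, of dimension at most $0.35|W|+o(m)$, with the following property. Every edge has an endpoint $a$ for which some function in the space is positive on $\bar a\cap\Omega'$ and negative elsewhere.*

*Proof.* **Choosing pairs.** View the edges of $G$ as edges between tracks. There are no loops, since comparable variables overlap. A track prefers the edge whose endpoint on it is higher. Ties are broken by one fixed order of all edges. Let $F$ be given by Lemma 2.

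Call a variable *needed* if its track is incident with $F$ and no $F$-edge has an endpoint strictly below it on that track. By Lemma 2, every edge of $G$ has a needed endpoint.

Put $y_e=1$ on the single-edge components of Lemma 2, and $y_e=1/2$ on its cycles. These weights sum to $1$ at each track incident with $F$. Hence
$$\sum_{e\in F}y_e\le|W|/2+\varepsilon m.\tag{5}$$

As a subgraph of $G$, the set $F$ has maximum degree at most two. It has no cycle in $G$: along such a cycle each track would rank its two edges by the fixed order, and the best edge would violate Lemma 2. So $F$ is a union of disjoint paths in $G$. Discard at most $\sqrt m$ edges so that each remaining path has at most $\sqrt m$ edges.

Form a random matching $M$ as follows. Keep the remaining edges of weight $1$. On each other path, independently keep either the odd or the even edges, with equal probability. A *single* is a needed variable not covered by $M$.

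**Counting constraints.** Fix $x\in\Omega'$, and consider the classes relative to $I_x$. Call a variable *atypical* if it lies in $I_x$ and its class is thin, or if it lies outside $I_x$ and its class is full. At most $\varepsilon m$ variables are atypical. Call an edge *settled* if one of its endpoints has a full class. Put
$$c(x)=0.7\,|\{\text{unsettled edges of }M\}|+0.5\,|\{\text{singles in mixed classes}\}|.$$

For $e\in F$, let $s_e$ count the variables in mixed classes that lie strictly below an endpoint of $e$, on that endpoint's track. Consider a needed variable that meets no discarded edge. The probability that it is a single equals the total weight of the $F$-edges ending strictly above it on its track. Therefore
$$\mathbb E\,c(x)\le\sum_{e\in F}y_e\big(0.7\,[e\text{ unsettled}]+0.5\,s_e\big)+O(\sqrt m).$$

By Lemma 6(2), $s_e\le2$, and $e$ is settled if $s_e\ge1$. If $s_e=2$, both endpoints have full classes. One of them is then atypical, since they cannot both lie in $I_x$. So the expression in parentheses is at most $0.7$, except for at most $2\varepsilon m$ edges where it equals $1$. By (5), $\mathbb E\,c(x)\le0.35|W|+o(m)$.

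The paths contribute independently to $c(x)$, and the squares of their ranges sum to $O(m^{3/2})$. By Hoeffding's inequality and a union bound, we can fix $M$ so that
$$c(x)\le0.35|W|+o(m)\quad\text{for all }x\in\Omega'.\tag{6}$$

**Choosing functions.** Orient the edges of $M$. Use one coordinate for each edge of $M$ and one for each single. Let $K_x$ be the nonempty convex cone of vectors $\mathbf z$ that satisfy the following conditions for some $\tau>0$.

- For a single $v$: $z_v>0$ if $v\in I_x$, and $z_v<0$ otherwise.
- For an edge $ab$: $z_{ab}>\tau$ if $a\in I_x$, $z_{ab}<-\tau$ if $b\in I_x$, and $|z_{ab}|<\tau$ otherwise.

Group the singles by class, and the edges by their ordered pair of classes. The vectors that are constant on each group form a space $L_0$ of dimension $O(m^{2/3})$.

We bound the cost of $K_x+L_0$ by fixing $\tau=0.218$. With $\Phi$ and $\varphi$ the standard normal distribution function and density,
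$$\psi:=\mathbb E(g-\tau)_+^2=(1+\tau^2)(1-\Phi(\tau))-\tau\varphi(\tau)=0.3484\ldots$$
An edge coordinate contributes either $1+\tau^2-\psi$ or $2\psi$, and both are below $0.7$. A single contributes $0.5$.

Now consider a group of settled edges, or a group of singles whose class is not mixed. All its coordinates that involve no atypical variable are constrained to the same half-line. Shift the group by $\varepsilon^{-1/4}$ in that direction, using a vector of $L_0$. Each of these coordinates then contributes $o(1)$. Over all shifted groups, the other coordinates number at most $\varepsilon m$, and each contributes $O(\varepsilon^{-1/2})$. So $K_x+L_0$ has cost at most $c(x)+o(m)$.

Apply Lemma 1 with (6), and add $L_0$ to the resulting subspace. We obtain vectors $\mathbf z(x)\in K_x$, all in one subspace of dimension at most $0.35|W|+o(m)$. Their coordinates, as functions of $x$, span a space of at most that dimension. Adjoin the function that assigns to $x$ a valid threshold $\tau(x)$. The functions $z_v$, $z_{ab}-\tau$ and $-z_{ab}-\tau$ then have the required signs for all needed variables. ∎

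**Proposition 2.** *If $V$ contains an antichain for $\ll$ of size $k$, then $r(\Theta)\le m-\frac{10}{17}k+o(m)$.*

*Proof.* Let $N$ be the antichain, and take $W$ from Lemma 6. The constants and the functions $h_v$, $v\notin N$, provide separators for all DR pairs not contained in $N$. Their span also contains the contact function $\sum_{p\ll a}h_p$ of each $a\in N$.

Apply Lemma 8 to the DC graph on $N$, with $\Omega'=\Omega$. This gives separators for its edges. Apply it again to the EC graph on $N$, with $\Omega'$ the set of overlap witnesses, and extend the functions by zero. This gives an overlap function for one endpoint of each EC edge. By Lemma 4(3),
$$r(\Theta)\le m-k+0.7|W|+o(m).\tag{7}$$
Average (7) and Lemma 7 with weights $10/17$ and $7/17$. ∎

**Corollary 1.** *A consistent atomic network with $m$ variables and without NTPP has a convex solution in dimension $(7/17+o(1))m$. If EC or DC is also absent, dimension $(7/27+o(1))m$ suffices. The latter bound also holds for all consistent RCC5 networks.*

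*Proof.* Use Propositions 1 and 2 with $k=m$. If EC or DC is absent, Lemma 8 is needed only once, so $r(\Theta)\le0.35|W|+o(m)$. Average this and Lemma 7 with weights $20/27$ and $7/27$.

For an RCC5 network, take a consistent atomic refinement and merge equal variables. Replace DR by DC and proper parthood by TPP. The result satisfies (C1)–(C3), so the same proof applies. ∎

## 6. Bounds for general RCC8 networks

### 6.1. Upper bounds

We first show that, on average, a tower needs well under one function.

**Lemma 9.** *For any $k'$ disjoint towers, some space of dimension at most $\frac{11}{18}k'+o(m)$ contains separators for all DR pairs among their members.*

*Proof.* Let $Q=\{j/(m+2):j\in\mathbb Z,\ |j|\le m+2\}$. We define a multigraph on the towers in which each edge has a value at each endpoint. Let $a$ be the $i$-th member from the bottom of one tower, and $b$ the $j$-th member of another.

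- If $a\ \mathrm{DC}\ b$, add one edge with values $2i$ and $2j$.
- If $a\ \mathrm{EC}\ b$, add for each $\tau\in Q$ an edge with values $2i-1+\tau$ and $2j-1-\tau$.

Towers prefer higher values and break ties arbitrarily. Let $F$ be given by Lemma 2. Let $\lambda(t)$ be the least value at $t$ of an $F$-edge, or $0$ if there is none. For the $i$-th member $a$ of $t$, put $\sigma(a)=\lambda(t)-(2i-1)$.

Choose $\theta\in Q\cap(0,1)$ different from all numbers $|\sigma(a)|$. This is possible because there are $m+1$ candidates. Give $a$ *grade* $2$ if $\sigma(a)>\theta$, grade $0$ if $\sigma(a)<-\theta$, and grade $1$ otherwise.

By Lemma 2, a DC pair has a member with $\sigma\ge1$, hence of grade $2$. For an EC pair and each $\tau\in Q$, we have $\sigma(a)\ge\tau$ or $\sigma(b)\ge-\tau$. Taking $\tau=\pm\theta$ shows that if one member has grade $0$, the other has grade $2$. By Lemma 4, it therefore suffices to serve all variables of grade $2$ and to half-serve those of grade $1$. Towers not incident with $F$ need nothing.

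**One function suffices for both endpoints of an $F$-edge.** Let the edge come from the pair $a,b$. Then $\sigma(a),\sigma(b)\le1$, so all members above $a$ or $b$ have grade $0$. Cut the towers off at $a$ and $b$. If $a\ \mathrm{DC}\ b$, apply Lemma 5(2).

If $a\ \mathrm{EC}\ b$, then $\sigma(a)+\sigma(b)\le0$. When neither has grade $2$, apply Lemma 5(3). Otherwise, say $a$ has grade $2$, so that $b$ has grade $0$. The predecessor of $b$ in its tower is DC from $a$, by (C3). So Lemma 5(2) applies after removing $b$. If $b$ has no predecessor, use Lemma 5(1).

Single edges and even cycles of $F$ thus need half a function per tower. In an odd cycle of length $l$, we can omit any one tower and handle the others with $(l-1)/2$ functions. If some tower in the cycle has only grade $0$, we omit that tower and are done with the cycle.

**The remaining odd cycles.** Let $v_t$ be the highest member of positive grade in the tower $t$. For consecutive towers on a cycle, these variables are DR, by (C2). By Lemma 3(3), each witness therefore lies outside $\bar v_t$ for at least one tower of each cycle.

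Omit one tower from each cycle, uniformly and independently at random. By Hoeffding's inequality and a union bound, some choice has the following property. Each witness lies outside $\bar v_t$ for at least $\sum1/l-o(m)$ omitted towers, where the sum runs over the lengths of these cycles.

Cut each omitted tower off at $v_t$. For $x\in\Omega$, let $K_x$ be the cone of nonpositive vectors, indexed by the omitted towers, that vanish at $t$ whenever $x\in\bar v_t$. A coordinate fixed at zero contributes $1$ to the cost, and any other coordinate contributes $1/2$. So the cost is at most $\sum(1-\frac1{2l})+o(m)$.

By Lemma 1, one subspace of at most this dimension, up to $o(m)$, meets every translate $(h_t(x))_t+K_x$. Replace each vector $(h_t(x))_t$ by a point of that intersection. By Lemma 5(1), the modified functions still serve the omitted towers.

Apart from a total error of $o(m)$, a cycle of odd length $l\ge3$ therefore contributes at most
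$$\frac{l-1}2+1-\frac1{2l}\le\frac{11}{18}\,l$$
to the dimension. ∎

Now partition $V$ into the least possible number $k$ of towers. Choose a maximal family of disjoint DC pairs of tops, and let $d$ be its size. Call the other tops, and their towers, *free*. No two free tops are DC.

Call a partition into towers *optimal* if it has these same tops and, subject to this, as few free singleton towers as possible. Fix an optimal partition. Let $k_1$ be the number of its free singletons, and $k_2$ the number of its other free towers. Then
$$k=2d+k_1+k_2,\qquad k_2\le m-k.\tag{8}$$

**Lemma 10.** *We have $r(\Theta)\le d+k_2+0.35k_1+o(m)$. For every $m$, we also have $r(\Theta)\le d+k_2+k_1/2+2$.*

*Proof.* **An exchange argument.** Let $U$ be the set of variables that form free singletons. Let $S$ be the set of bottoms of free towers with two members, and write $p^+$ for the top above $p\in S$.

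We claim that $p\ll v$ and $v\in U$ imply $p\in S$. The variable $p$ is not a top, since otherwise two towers could be merged. Move $p$ and the members below it under $v$. This keeps the tops and removes a free singleton. By optimality, what remains of the tower of $p$ must be a free singleton. So the successor of $p$ is a free top. If $p$ had a predecessor, the same reasoning applied to that predecessor would make $p$ a top. This proves the claim.

The move produces another optimal partition with the same set $S$, in which $p^+$ is a free singleton. Let $U'$ be the smallest set that contains $U$, and that contains $p^+$ whenever $p\in S$ and $p\ll v$ for some $v\in U'$. Each $v\in U'$ ends a sequence of distinct variables $v_0\in U,v_1,\dots,v_j$ with $v_i=p_i^+$ and $p_i\ll v_{i-1}$. Moving $p_1,\dots,p_j$ in turn makes $v$ a free singleton of an optimal partition. Applying the claim to that partition gives
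$$p\ll v,\ v\in U'\quad\Longrightarrow\quad p\in S,\ p^+\in U'.\tag{9}$$

**Choosing functions.** Take the constants and the indicator $\chi$ of the overlap witnesses. Add one function for each of the $d$ pairs of towers, by Lemma 5(2). Add $h_t$ for each free tower $t$ whose top is outside $U'$. For each tower $p\ll a$ with $a\in U'\setminus U$, add
$$g_p=h_p+\tfrac12\chi\,\mathbf 1_{\bar a}.$$
So far we have used $d+k_2+2$ functions.

The function $g_p-1$ is exact for $p$, so every variable outside $U'$ is served. The function $g_p-\chi/4$ is an overlap function for $a$. By (9), the sum $\sum_{p\ll v}g_p$ is available for each $v\in U'$, and it is a contact function for $v$.

All DR pairs in $U'$ are EC, since its members are free tops. By Lemma 4, it remains to supply an overlap function for one endpoint of each DR pair in $U$. Lemma 8, applied to $N=U$ and the overlap witnesses, does this in dimension $0.35k_1+o(m)$ after extension by zero.

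Alternatively, take a maximal matching of DR pairs in $U$. For each matched pair $a,b$, add $f=\chi(\mathbf 1_{\bar a}-\mathbf 1_{\bar b})$. Then $f-\chi/2$ and $-f-\chi/2$ are overlap functions for $a$ and $b$. This uses at most $k_1/2$ functions. ∎

**Proposition 3 (main result).** *Every consistent RCC8 network with $m$ variables has a solution by convex polytopes in dimension*
$$\Big(\frac{617}{1297}+o(1)\Big)m.$$
*In particular, for all sufficiently large $n$, every consistent network with at most $2.1n$ variables has a convex solution in $\mathbb R^n$. For every $m$, dimension $\lfloor m/2\rfloor+3$ suffices.*

*Proof.* By Dilworth's theorem, $V$ contains an antichain for $\ll$ of size $k$. So Proposition 2 gives (1).

Serve the $d$ pairs of towers by Lemma 5(2), and apply Lemma 9 to the free towers. Using (8), we obtain
$$r(\Theta)\le d+\tfrac{11}{18}(k_1+k_2)+o(m)\le\tfrac12k+\tfrac19(k_1+m-k)+o(m),$$
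which is (2).

By (8) we also have $d+k_2+k_1/2\le m/2$. Lemma 10 thus gives (3), as well as $r(\Theta)\le m/2+2$.

Multiply (1), (2) and (3) by $357$, $540$ and $400$, and add. The coefficient of $k$ is $-210+210=0$, and that of $k_1$ is $60-60=0$. Hence
$$1297\,r(\Theta)\le617\,m+o(m).$$
All claims now follow from Proposition 1, since $2.1\cdot617<1297$. ∎

### 6.2. Lower bounds

As in [11, Section 5.2], we force four sets whose intersection graph is a 4-cycle into an intersection of independent hyperplanes. Most hyperplanes use three variables, as in Example 1. We reuse these variables so that logarithmically many hyperplanes need only two.

**Proposition 4.** *For every $n\ge3$, some consistent atomic network with $3n+1-\lfloor\log_2(n+1)\rfloor$ variables has no convex solution in $\mathbb R^n$.*

*Proof.* Put $s=\lfloor\log_2(n+1)\rfloor$, so that $2\le s\le n-1$. The set $\{1,\dots,s\}$ has $2^s-s-2\le n-1-s$ proper subsets with at least two elements. Choose sets $J_i\subseteq\{1,\dots,s\}$, for $s<i\le n-1$, among which all these subsets occur. Let $\sigma_i$ be the sign $+$ if $1\in J_i$, and $-$ otherwise.

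Use coordinates $z_1,\dots,z_{n-1},y_+,y_-$ on $\mathbb R^{n+1}$. For signs $\sigma$ and $\rho$, define the following regions.

- For $1\le i\le n-1$, the region $a_i^\sigma$ is given by $\sigma z_i\ge0$. If $i>s$ and $\sigma=\sigma_i$, we also require $\sigma z_j\ge0$ for all $j\in J_i$.
- The region $c_\rho^\sigma$ is given by $\rho y_\sigma\ge1$ and $\sigma z_j\ge0$ for all $j$.
- For $s<i\le n-1$, the region $p_i$ is given by $\sigma_iz_i\le-1$ and $\sigma_iz_j\ge0$ for all $j\ne i$.

The relations between these $2(n-1)+4+(n-1-s)=3n+1-s$ regions form a consistent atomic network.

Suppose it has a convex solution in $\mathbb R^n$. Choose nonconstant affine functions $\ell_i$ that are nonnegative on $a_i^+$ and nonpositive on $a_i^-$. They are nonzero on the interiors of these regions. Their common zero set $Z$ contains the four nonempty sets $c_\rho^+\cap c_{\rho'}^-$. Since $c_+^\sigma$ and $c_-^\sigma$ are disjoint, the traces of the four regions $c_\rho^\sigma$ on $Z$ have a 4-cycle as their intersection graph. This is impossible for intervals, so $\dim Z\ge2$. There is therefore a nontrivial relation
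$$\sum_{i=1}^{n-1}\lambda_i\ell_i=0.$$

Let $i>s$. The regions $p_i$ and $c_+^{-\sigma_i}$ are connected. A common point lies in $a_j^+\cap a_j^-$ for every $j\ne i$, and in the interior of $a_i^{-\sigma_i}$. Evaluating the relation there gives $\lambda_i=0$.

We may assume $\lambda_1\ge0$. Put $J=\{j\le s:\lambda_j\ge0\}$ and $J'=\{1,\dots,s\}\setminus J$. We find a point interior to $a_j^+$ for all $j\in J$ and to $a_j^-$ for all $j\in J'$. If $J'$ is empty, any interior point of $c_+^+$ will do.

Otherwise let $A=a_1^+$ if $J=\{1\}$, and $A=a_i^+$ with $J_i=J$ if $|J|\ge2$. Likewise let $A'=a_j^-$ if $J'=\{j\}$, and $A'=a_{i'}^-$ with $J_{i'}=J'$ if $|J'|\ge2$. Then $A$ is part of $a_j^+$ for $j\in J$, and $A'$ is part of $a_j^-$ for $j\in J'$. The definitions of $A$ and $A'$ involve disjoint sets of coordinates, so the network requires them to overlap. A common interior point is the point we need.

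At this point, every term $\lambda_j\ell_j$ with $\lambda_j\ne0$ is positive. This contradicts the relation. ∎

## 7. Conclusions

Let $D(m)$ be the least dimension in which all consistent RCC8 networks with $m$ variables have convex solutions. Propositions 3 and 4 give
$$\frac{m+\log_2m}{3}-O(1)\le D(m)\le\Big(\frac{617}{1297}+o(1)\Big)m.$$
So neither end of the range in [11] is tight for large networks. Since $7/27<1/3$, large RCC5 networks also need strictly fewer dimensions than RCC8 networks in the worst case.

The two bounds do not meet, and it remains open whether $D(m)/m$ tends to $1/3$. Because of the regularity lemma, our improved upper bounds take effect only for very large networks. Obtaining them with a moderate threshold is a second open problem.

## Appendix. A counterexample to the extension property

We use the numbering of the arXiv version of [11]. Proposition 20 there includes the following assertion. Suppose a subnetwork has a convex solution in $\mathbb R^k$ in which every pairwise overlapping family has a common part. Then the subnetwork obtained by adding two disconnected variables has such a solution in $\mathbb R^{k+1}$.

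Consider the atomic network of the following regions in $\mathbb R^7$, where $1\le i\le7$ and $2\le l\le7$:
$$a_i=\{\mathbf z:z_j\ge0\text{ for }j\ge i\},\qquad b_i=\{\mathbf z:z_j\le0\text{ for }j\le i\},\qquad p_l=[0,1]^{l-1}\times[2,3]^{8-l}.$$
The $a_i$ form an increasing TPP chain and the $b_i$ a decreasing one. The pair $a_i,b_j$ is EC for $i\le j$ and PO for $i>j$.

Sectors of the unit disc realize these relations, with angles $[0,i\pi/16]$ for $a_i$ and $[i\pi/16,\pi/2]$ for $b_i$. Any pairwise overlapping family of these sectors intersects in a nondegenerate sector. The six regions $p_l$ are pairwise disconnected. Three applications of the assertion would therefore give a convex solution of the whole network in $\mathbb R^5$.

In any convex solution, however, let $\ell_i$ be a nonconstant affine function separating $a_i$ from $b_i$. At a point of $p_l\cap b_{l-1}$ we have $\ell_i=0$ for $i<l$, while $\ell_l\ne0$ because $p_l\ \mathrm{NTPP}\ a_l$. So $\ell_2,\dots,\ell_7$ are linearly independent. They have a common zero in $a_1\cap b_7$, so their linear parts are independent too. The dimension is therefore at least $6$.
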